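\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,algoruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\wt}{\widetilde}
\newcommand{\xin}{x^{\mathrm{in}}}
\newcommand{\xout}{x^{\mathrm{out}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\title{A Short Convergence Proof for Coordinate Descent Methods\\
in Structured Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

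\begin{document}
\maketitle

\begin{abstract}
Deng and Lan proved convergence to critical points, with sublinear rates, for
four coordinate descent (CD) methods that minimize the sum of a smooth
function, a separable convex function and a concave function. We derive all four
results from one elementary lemma, with the same or better constants. First, for
the randomized and the permuted method, a single step inequality verifies the
hypothesis of the lemma, and no further limit argument is needed. Second, we
give a short proof of the linear rate of the accelerated inner solver, which the
original analysis imports. Its potential uses two points in place of the whole
history of iterates. Third, we show that this solver gains a fixed fraction of
the available decrease after any number of steps. The guarantees for the
proximal DC and proximal point methods follow, and they hold for inner loops of
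every length.
\end{abstract}

\section{Introduction}

Coordinate descent (CD) methods are attractive in high dimension because each
step needs only one block of the gradient. Deng and Lan \cite{DL} designed four
such methods for the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ F(x)=f(x)+\phi(x)-h(x),
\end{equation}
in which $f$ is smooth, $\phi$ is convex and block separable, and $h$ is convex
but need not be smooth or separable. Their main result is that these methods
approach critical points at the rate $O(1/K)$. It is stated as one theorem per
method \cite[Theorems 3, 5, 9 and 11]{DL}; we use the numbering of the arXiv
version.

This paper gives a simpler proof of all four theorems, using only textbook
convex analysis. The common step is Lemma~\ref{lem:main}. It reduces both the
rate and the criticality of limit points to one task: bound the expected
decrease of $F$ from below by a lower semicontinuous function of the pair
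$(x,v)$, where $v$ is the current subgradient of $h$. Although $v$ can jump as
$x$ moves, the quantities of interest behave well once $v$ is treated as a free
variable.

We first treat randomized coordinate subgradient descent (RCSD) and randomly
permuted coordinate descent (RPCD). Here the saving is in the asymptotic part.
The analysis in \cite{DL} passes to the limit separately for each method,
through auxiliary full proximal steps, convergence of the values of $\phi$,
limiting subdifferentials and, in the random case, the supermartingale
convergence theorem. We use none of these.

We next turn to the accelerated proximal coordinate gradient method (APCG) of
Lin, Lu and Xiao \cite{LLX}, the inner solver of the other two methods. Its
linear rate is the hardest ingredient of the whole result, and \cite{DL} quotes
it without proof. The proof in \cite{LLX} takes several pages. It expands the
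iterate as a convex combination of all past auxiliary iterates and tracks the
coefficients. We observe that two points with constant weights suffice, which
reduces this part of the argument to two scalar identities.

Finally, we treat the proximal DC method (ACPDC) and the proximal point method
(ACPP) together. The original proofs use a recursion between the optimal values
of consecutive subproblems, which closes only if the inner loop is long enough.
We telescope $F$ itself. This is shorter, permits any number $t\ge1$ of inner
steps, and removes a ratio of Lipschitz constants from the bounds for ACPP.

\paragraph{Related work}
The four methods and their optimality measures are due to \cite{DL}. The block
step inequality and its telescoping are standard \cite{Nes,PN,DL}, and our rate
calculation for RCSD is the usual one. The estimate for a cyclic sweep goes back
to \cite{BT}; see \cite{CSWD} for nonconvex composite problems without $h$.
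Deducing stationarity of limit points from a semicontinuous measure of decrease
is a classical idea of Zangwill and Polak \cite{Zan,Pol}, and
Lemma~\ref{lem:main} adapts it to random pairs $(x,v)$.

Several later papers give short rate proofs for related difference-of-convex
(DC) methods. The exact DC algorithm is treated in \cite{YS,GT}, and uniformly
sampled block versions in \cite{MHSY,FMYS}. The closest is \cite{MHSY}, which
telescopes a gap function; our residual \eqref{eq:gap} is a gap of the kind used
there and in \cite{YS}. Asking an inner solver for a fixed fraction of the best
possible decrease appears, for a proximal point method, in \cite{ZS}. These rate
proofs do not cover accelerated coordinate inner loops.

For accelerated composite CD, the idea of replacing $\phi(x)$ in the potential
by an overestimate is due to Fercoq and Richt\'arik \cite{FR} and is also used
in \cite{LLX}. We have not seen the two-point overestimate elsewhere. The rest
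of our potential argument follows the usual pattern \cite{Tse,FR,LLX}. Fercoq
and Qu \cite{FQ} proved, by another argument, that a related accelerated method
converges linearly even with short restart periods.

\paragraph{Outline of the paper}
Section~\ref{sec:prelim} fixes the setting and proves the common lemma.
Sections~\ref{sec:rcsd} and~\ref{sec:rpcd} apply it to RCSD and RPCD.
Section~\ref{sec:dc} analyzes APCG and then ACPDC, and Section~\ref{sec:pp}
treats ACPP. Section~\ref{sec:end} concludes. The appendix is needed only for
the smooth variant of ACPP with nonuniform sampling.

\section{Notations and Preliminaries}\label{sec:prelim}

A vector $x\in\R^d$ is split into blocks $x_i\in\R^{d_i}$,
$i\in[m]=\{1,\dots,m\}$, and $\U_i$ embeds the $i$-th block, so that
$x=\sum_i\U_ix_i$. The Euclidean norm is $\|\cdot\|$. We keep the assumptions of
\cite{DL}.
\begin{enumerate}
\item $f$ is continuously differentiable, and
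$\|\nabla_if(x+\U_i\delta)-\nabla_if(x)\|\le L_i\|\delta\|$ with $L_i>0$.
\item $\phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is proper, convex and
lower semicontinuous (lsc).
\item $h:\R^d\to\R$ is convex.
\item $F$ has bounded lower level sets and a minimizer $x^*$.
\end{enumerate}
A point $x$ is \emph{critical} if some $v\in\partial h(x)$ lies in
$\nabla f(x)+\partial\phi(x)$. For $s\in[0,1]$ put
\[
\|x\|_{[s]}^2=\sum_iL_i^s\|x_i\|^2,\qquad
\|x\|_{[s],*}^2=\sum_iL_i^{-s}\|x_i\|^2 .
\]
The extreme values of the $L_i$ are $L_{\min}$ and $L_{\max}$. Where $L$
appears, it is a Lipschitz constant of $\nabla f$. Every method starts at
$x^0\in\dom\phi$, and we write $\Delta=F(x^0)-F(x^*)$.

We use the following standard facts \cite{Bec}. Proximal maps of convex
functions are nonexpansive. The subgradients of $h$ are bounded on bounded sets.
If $\psi$ is differentiable and $x$ minimizes $\psi+\phi$, then
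$-\nabla\psi(x)\in\partial\phi(x)$. Assumption~1 gives
\begin{equation}\label{eq:smooth}
f(x+\U_i\delta)\le f(x)+\ip{\nabla_if(x)}{\delta}+\tfrac{L_i}{2}\|\delta\|^2 .
\end{equation}
If $G$ is $\sigma$-strongly convex for a weighted Euclidean norm $|\cdot|$ and
$\bar x$ is its minimizer, then
\begin{equation}\label{eq:growth}
G(\bar x)+\tfrac{\sigma}{2}|u-\bar x|^2\le G(u)\quad\text{for all }u .
\end{equation}

Iteration $k$ of each method uses a subgradient $v^k\in\partial h(x^k)$. As in
the analysis of \cite{DL}, it is determined by the past and does not depend on
the indices drawn in iteration $k$. We write $\E_k$ for the expectation over
those indices. Each random iterate takes finitely many values, all in
$\dom\phi$, so $\E F(x^k)$ is finite.

Call $R:\R^d\times\R^d\to[0,\infty]$ a \emph{residual} if it is lsc and
\[
R(x,v)=0\quad\Longrightarrow\quad v\in\nabla f(x)+\partial\phi(x).
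\]

\begin{lemma}\label{lem:main}
Let $R$ be a residual, and suppose that
$r_k:=F(x^k)-\E_kF(x^{k+1})\ge R(x^k,v^k)$ for all $k$. Then
\[
\sum_{k\ge0}\E R(x^k,v^k)\le\sum_{k\ge0}\E r_k\le\Delta,
\]
and almost surely (a.s.) every limit point of $\{x^k\}$ is critical.
\end{lemma}

\begin{proof}
The sum of the $\E r_k$ telescopes, which gives the bound. Hence
$\sum_kR(x^k,v^k)$ has finite mean, and $R(x^k,v^k)\to0$ a.s. Fix such an
outcome and a limit point $\bar x$. Subgradients of $h$ are bounded near
$\bar x$, so $(x^k,v^k)\to(\bar x,\bar v)$ along a subsequence. The subgradient
inequality passes to the limit because $h$ is continuous, so
$\bar v\in\partial h(\bar x)$. Since $R$ is lsc, $R(\bar x,\bar v)=0$. Thus
$\bar x$ is critical.
\end{proof}

\section{Randomized Coordinate Subgradient Descent}\label{sec:rcsd}

Fix parameters $\gamma_i>L_i/2$ and put $\beta_i=\gamma_i-L_i/2$. The block step
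$x^+=S_i(x,v)$ changes only the $i$-th block of $x$. It is defined, together
with the composite subgradient $g=\sum_i\U_ig_i$ of \cite{DL}, by
\[
x_i^+=\prox_{\phi_i/\gamma_i}\bigl(x_i-\gamma_i^{-1}(\nabla_if(x)-v_i)\bigr),
\qquad g_i(x,v)=\gamma_i(x_i-x_i^+).
\]
Both $S_i$ and $g_i$ are continuous in $(x,v)$. The optimality condition of the
step is
\begin{equation}\label{eq:opt}
g_i(x,v)+v_i-\nabla_if(x)\in\partial\phi_i(x_i^+).
\end{equation}
With $\delta=x_i^+-x_i$, it gives
$\phi(x^+)\le\phi(x)+\ip{v_i-\nabla_if(x)}{\delta}-\gamma_i\|\delta\|^2$.
Adding \eqref{eq:smooth}, we find that $H_v=f+\phi-\ip{v}{\cdot}$ satisfies
\begin{equation}\label{eq:step}
H_v(x)-H_v(x^+)\ge\beta_i\|x_i^+-x_i\|^2\qquad(x\in\dom\phi).
\end{equation}
A decrease of $H_v$ is inherited by $F$, since convexity of $h$ gives
\begin{equation}\label{eq:major}
F(x)-F(y)\ge H_v(x)-H_v(y)\qquad(v\in\partial h(x),\ x,y\in\dom\phi).
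\end{equation}

\begin{algorithm2e}[H]
\KwIn{$x^0$, probabilities $p_i>0$}
\For{$k=0,1,2,\dots$}{
Take $v^k\in\partial h(x^k)$, draw $i$ with probability $p_i$, and set
$x^{k+1}=S_i(x^k,v^k)$\;}
\caption{RCSD \cite{DL}\label{alg:rcsd}}
\end{algorithm2e}

\begin{theorem}[{\cite[Theorem 3]{DL}}]\label{thm:rcsd}
Algorithm~\ref{alg:rcsd} has the following properties.
\begin{enumerate}
\item The iterates are bounded, and a.s.\ all their limit points are critical.
\item If $\gamma_i=L_i$ and $p_i\propto L_i^{1-s}$ with $s\in[0,1]$, then
\[
\min_{0\le k\le K}\E\|g(x^k,v^k)\|_{[s],*}^2
\le\frac{2\bigl(\sum_jL_j^{1-s}\bigr)\Delta}{K+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:step} and \eqref{eq:major}, drawing block $i$ lowers $F$ by at
least $\beta_i\gamma_i^{-2}\|g_i(x^k,v^k)\|^2$. So the iterates stay in a
bounded level set, and Lemma~\ref{lem:main} applies with
\[
R(x,v)=\sum_ip_i\beta_i\gamma_i^{-2}\|g_i(x,v)\|^2 .
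\]
This function is continuous, and it is a residual by \eqref{eq:opt}. For the
parameters of part~2 it equals $\|g(x,v)\|_{[s],*}^2/(2\sum_jL_j^{1-s})$.
\end{proof}

\section{Randomly Permuted Coordinate Descent}\label{sec:rpcd}

For a permutation $\pi$ of $[m]$, let $S_\pi(x,v)$ be the result of applying the
$m$ maps $S_i(\cdot,v)$ to $x$ in the order $\pi$, with the same $v$ throughout.
We still assume only that $\gamma_i>L_i/2$.

\begin{algorithm2e}[H]
\KwIn{$x^0$}
\For{$k=0,1,2,\dots$}{
Take $v^k\in\partial h(x^k)$ and any permutation $\pi$, and set
$x^{k+1}=S_\pi(x^k,v^k)$\;}
\caption{RPCD \cite{DL}\label{alg:rpcd}}
\end{algorithm2e}

\begin{theorem}[{contains \cite[Theorem 5]{DL}}]\label{thm:rpcd}
Every run of Algorithm~\ref{alg:rpcd} has the following properties.
\begin{enumerate}
\item The iterates are bounded, $x^{k+1}-x^k\to0$, and all limit points are
critical.
\item If $\gamma_i=L_i$, then
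\[
\min_{0\le k\le K}\|g(x^k,v^k)\|^2
\le4\Bigl(L_{\max}+\frac{mL^2}{L_{\min}}\Bigr)\frac{\Delta}{K+1}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix the run, so that nothing is random, and put $\delta=x^{k+1}-x^k$. Each block
moves once in a sweep. Summing \eqref{eq:step} over the sweep and using
\eqref{eq:major}, we get
\[
r_k\ge\sum_i\beta_i\|\delta_i\|^2\ge R(x^k,v^k),\qquad
R(x,v):=\min_\pi\sum_i\beta_i\|S_\pi(x,v)_i-x_i\|^2 .
\]
The function $R$ is continuous. If $R(x,v)=0$, then some sweep never leaves $x$,
so $g(x,v)=0$. Hence $R$ is a residual by \eqref{eq:opt}. Part~1 follows from
Lemma~\ref{lem:main} and the monotonicity of $F(x^k)$.

For part~2, let $y$ be the point at which the sweep visits block $i$. Then
$y_i=x_i^k$, $\|y-x^k\|\le\|\delta\|$ and $g_i(y,v^k)=-L_i\delta_i$.
Nonexpansiveness of the proximal map gives
\[
\|g_i(x^k,v^k)\|\le\|g_i(y,v^k)\|+\|\nabla_if(y)-\nabla_if(x^k)\|
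\le L_i\|\delta_i\|+L\|\delta\| .
\]
Therefore $\|g(x^k,v^k)\|^2\le2(L_{\max}+mL^2/L_{\min})\|\delta\|_{[1]}^2$. It
remains to use $\|\delta\|_{[1]}^2\le2r_k$ and $\sum_kr_k\le\Delta$.
\end{proof}

\begin{remark}
In \cite{DL}, part~1 is stated for $\gamma_i\ge L_i$. Part~2 is stated for
$\phi=0$, in which case $g(x,v)=\nabla f(x)-v$.
\end{remark}

\section{The Randomized Proximal DC Method}\label{sec:dc}

The two remaining methods share one outer loop. Given a nonnegative quadratic
form $Q$, it approximately minimizes the model
\begin{equation}\label{eq:model}
F_k(u)=f(u)+\phi(u)-h(x^k)-\ip{v^k}{u-x^k}+Q(u-x^k).
\end{equation}
Note that $F_k\ge F$ and $F_k(x^k)=F(x^k)$. In both methods $Q$ makes $F_k$
strongly convex. We denote the minimizer of $F_k$ by $\bar x^k$ and the
available decrease by $D_k=F_k(x^k)-F_k(\bar x^k)$.

\begin{algorithm2e}[H]
\KwIn{$x^0$, $Q$, $t\ge1$}
\For{$k=0,1,2,\dots$}{
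Take $v^k\in\partial h(x^k)$\;
Let $x^{k+1}$ be the output of $t$ steps of Algorithm~\ref{alg:apcg} on $F_k$,
started at $x^k$\;}
\caption{The outer loop of ACPDC and ACPP \cite{DL}\label{alg:outer}}
\end{algorithm2e}

\subsection*{The convex subproblem}

Let $G=\psi+\phi$, where $\psi$ satisfies Assumption~1 with constants $\wt L_i$
and is $\sigma$-strongly convex, $0<\sigma\le1$, for the norm
$|x|^2=\sum_i\wt L_i\|x_i\|^2$. Put $\theta=\sqrt\sigma$ and $\alpha=\theta/m$.

\begin{algorithm2e}[H]
\KwIn{$G$, $\xin\in\dom\phi$, $\sigma$, $t$}
Set $x=z=\xin$\;
\For{$j=1,\dots,t$}{
Set $y=(x+\alpha z)/(1+\alpha)$ and $w=(1-\alpha)z+\alpha y$\;
Draw $i\in[m]$ uniformly and compute the $i$-th block of
$\hat z=\argmin_u\{\ip{\nabla\psi(y)}{u}+\phi(u)+\frac\theta2|u-w|^2\}$\;
Set $z^+=w+\U_i(\hat z_i-w_i)$ and $x^+=y+\theta(z^+-w)$\;
Replace $(x,z)$ by $(x^+,z^+)$\;}
\KwOut{$\xout=x$}
\caption{APCG (Algorithm 2 of \cite{LLX})\label{alg:apcg}}
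\end{algorithm2e}

\begin{theorem}\label{thm:apcg}
Let $\lambda=(1-\alpha)^t$. For every $u\in\dom\phi$,
\begin{equation}\label{eq:rate}
\E G(\xout)-G(u)\le\lambda\bigl[G(\xin)-G(u)+\tfrac\sigma2|\xin-u|^2\bigr].
\end{equation}
Consequently,
\begin{equation}\label{eq:fraction}
\E G(\xout)\le G(\xin)-(1-\lambda)^2\bigl[G(\xin)-\min G\bigr].
\end{equation}
\end{theorem}

\begin{proof}
We maintain a representation $x=(1-\theta)a+\theta z$ with $a,z\in\dom\phi$,
starting from $a=\xin$. Put
\[
\Phi=(1-\theta)\phi(a)+\theta\phi(z),\qquad
V=\psi(x)+\Phi-G(u)+\tfrac\sigma2|z-u|^2 .
\]
Then $V\ge G(x)-G(u)$ by convexity, and the initial value of $V$ is the bracket
in \eqref{eq:rate}. So it suffices to show that one step gives
$\E V^+\le(1-\alpha)V$, where the expectation is over $i$.

\emph{The nonsmooth term.} Let $q(\tau)=\tau a+(1-\tau)z$, and let
$b=\frac{1-\theta}{1+\alpha}$ and $e=\frac{1-\alpha\theta}{1+\alpha}$, both in
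$[0,1]$. Then $y=q(b)$ and $w=q(\alpha b)$. Define $a^+=q(e)$. The points $a^+$
and $w$ lie in $\dom\phi$, and so does $z^+$ by separability. Since
$(1-\theta)e=(1-\alpha\theta)b$, we have
\[
(1-\theta)e+\theta\cdot\alpha b=b,\qquad
(1-\theta)e+(\theta-\alpha)\cdot\alpha b=(1-\alpha)(1-\theta).
\]
The first identity says that $y=(1-\theta)a^++\theta w$. Hence
$x^+=(1-\theta)a^++\theta z^+$, and the representation is preserved. Next,
separability gives $\E\phi(z^+)=(1-\frac1m)\phi(w)+\frac1m\phi(\hat z)$, so
\begin{equation}\label{eq:A}
\E\Phi^+=(1-\theta)\phi(a^+)+(\theta-\alpha)\phi(w)+\alpha\phi(\hat z)
\le(1-\alpha)\Phi+\alpha\phi(\hat z).
\end{equation}
Here we applied $\phi(q(\tau))\le\tau\phi(a)+(1-\tau)\phi(z)$ to $a^+$ and $w$.
The resulting weights on $\phi(a)$ and $\phi(z)$ sum to $1-\alpha$, and the
second identity gives the weight on $\phi(a)$.

\emph{The smooth term.} Let $\ell=\psi(y)+\ip{\nabla\psi(y)}{\cdot-y}$. The
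definitions of $y$ and $w$ give $y=(1-\alpha)x+\alpha w$, so
$\E x^+=y+\alpha(\hat z-w)=(1-\alpha)x+\alpha\hat z$. By \eqref{eq:smooth} for
$\psi$, and since $\ell\le\psi$,
\begin{equation}\label{eq:B}
\E\psi(x^+)\le\ell(\E x^+)+\tfrac12\E|x^+-y|^2
\le(1-\alpha)\psi(x)+\alpha\ell(\hat z)+\tfrac{\alpha\theta}2|\hat z-w|^2 .
\end{equation}

\emph{The distance term.} We have
$\E|z^+-u|^2=|w-u|^2+\frac1m(|\hat z-u|^2-|w-u|^2)$. Bounding the first term by
convexity and using $\sigma/m=\alpha\theta$, we get
\begin{equation}\label{eq:C}
\tfrac\sigma2\E|z^+-u|^2\le(1-\alpha)\tfrac\sigma2|z-u|^2
+\tfrac{\alpha\sigma}2|y-u|^2
+\tfrac{\alpha\theta}2\bigl(|\hat z-u|^2-|w-u|^2\bigr).
\end{equation}
Finally, \eqref{eq:growth} for the problem defining $\hat z$, followed by strong
convexity of $\psi$, yields
\[
\ell(\hat z)+\phi(\hat z)
+\tfrac\theta2\bigl(|\hat z-w|^2+|\hat z-u|^2-|w-u|^2\bigr)
\le\ell(u)+\phi(u)\le G(u)-\tfrac\sigma2|y-u|^2 .
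\]
Adding $\alpha$ times this to the sum of \eqref{eq:A}, \eqref{eq:B} and
\eqref{eq:C} gives $\E V^+\le(1-\alpha)V$. This proves \eqref{eq:rate}.

For \eqref{eq:fraction}, let $\bar x$ minimize $G$ and take
$u=\lambda\xin+(1-\lambda)\bar x$. Then $|\xin-u|=(1-\lambda)|\xin-\bar x|$, and
strong convexity gives
\[
G(u)\le G(\xin)-(1-\lambda)\bigl[G(\xin)-G(\bar x)\bigr]
-\tfrac\sigma2\lambda(1-\lambda)|\xin-\bar x|^2 .
\]
Substitute this in
$\E G(\xout)\le\lambda G(\xin)+(1-\lambda)G(u)+\frac{\lambda\sigma}2|\xin-u|^2$.
The squared distances cancel, and \eqref{eq:fraction} remains.
\end{proof}

\subsection*{Analysis of ACPDC}

The outer loop needs nothing from the inner solver except an inequality of the
form \eqref{eq:fraction}.

\begin{proposition}\label{prop:outer}
Suppose that $\E_kF_k(x^{k+1})\le F_k(x^k)-cD_k$ for all $k$, where $0<c\le1$.
Then a.s.\ every limit point of $\{x^k\}$ is critical, and
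\begin{equation}\label{eq:sum}
\sum_{k\ge0}\E D_k\le\frac\Delta c,\qquad
\sum_{k\ge1}\E D_k\le B:=\Bigl(\frac1c-1\Bigr)\Delta+F_0(x^*)-F(x^*).
\end{equation}
\end{proposition}

\begin{proof}
We have $D_k=D(x^k,v^k)$, where
\begin{equation}\label{eq:gap}
D(x,v)=\sup_{u\in\dom\phi}\bigl\{H_v(x)-H_v(u)-Q(u-x)\bigr\}\ge0 .
\end{equation}
As a supremum of lsc functions, $D$ is lsc. If $D(x,v)=0$, then $x$ minimizes
$H_v+Q(\cdot-x)$, so $v-\nabla f(x)\in\partial\phi(x)$. Thus $cD$ is a residual.
Since $F\le F_k$ with equality at $x^k$, the hypothesis gives $r_k\ge cD_k$.
Lemma~\ref{lem:main} yields criticality and the first bound. For the second,
subtract $D_0\ge F(x^0)-F_0(x^*)$.
\end{proof}

As in \cite[Theorem 9]{DL}, now let $f$ be convex and $\mu>0$. ACPDC is
Algorithm~\ref{alg:outer} with $Q=\frac\mu2\|\cdot\|_{[1]}^2$, so that
$\wt L_i=(1+\mu)L_i$ and $\sigma=\mu/(1+\mu)$. Its optimality measure is the
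prox-mapping $p^k=\mu\sum_iL_i\U_i(x_i^k-\bar x_i^k)$.

\begin{theorem}[{contains \cite[Theorem 9]{DL}}]\label{thm:acpdc}
Run ACPDC with any $t\ge1$, and let $\lambda=(1-\sqrt\sigma/m)^t$.
\begin{enumerate}
\item A.s.\ all limit points are critical, and
$\sum_{k\ge0}\E\|p^k\|_{[1],*}^2\le2\mu\Delta/(1-\lambda)^2$.
\item If $t\ge(\ln4)\,m/\sqrt\sigma$ and all subgradients of $h$ have norm at
most $M$, then
\[
\min_{1\le k\le K}\E\|p^k\|_{[1],*}^2\le\frac{2\mu}K
\Bigl[\tfrac79\Delta+2M\|x^0-x^*\|+\tfrac\mu2\|x^0-x^*\|_{[1]}^2\Bigr].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:fraction}, Proposition~\ref{prop:outer} applies with
$c=(1-\lambda)^2$. By \eqref{eq:growth},
\[
\|p^k\|_{[1],*}^2=\mu^2\|x^k-\bar x^k\|_{[1]}^2\le2\mu D_k .
\]
This proves part~1 and bounds the minimum in part~2 by $2\mu B/K$. In part~2 we
have $\lambda\le\frac14$, so $\frac1c-1\le\frac79$. Also $h$ is $M$-Lipschitz,
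so
\[
F_0(x^*)-F(x^*)=h(x^*)-h(x^0)-\ip{v^0}{x^*-x^0}+Q(x^*-x^0)
\le2M\|x^0-x^*\|+Q(x^*-x^0).\qedhere
\]
\end{proof}

\begin{remark}
The bracket in \cite[Theorem 9]{DL} is
$\Delta+4M\|x^0-x^*\|+\mu\|x^0-x^*\|_{[1]}^2$, which dominates ours term by
term. We have taken APCG from \cite{LLX}, with its initial parameter equal to
$\sigma$. This is the version whose rate is quoted in \cite[Theorem 7]{DL}. (The
listing in \cite{DL} leaves that parameter free and interchanges $x$ and $z$ in
the formula for $y$.) Nothing is lost by this choice. The quoted rate is
\eqref{eq:rate} at $u=\bar x$, and by \eqref{eq:growth} any solver with that
rate and $\lambda<\frac12$ satisfies the hypothesis of
Proposition~\ref{prop:outer} with $c=1-2\lambda$. That value already gives the
bounds of \cite{DL}, here and in the next section.
\end{remark}

\section{The Randomized Proximal Point Method for Weakly Convex Problems}
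\label{sec:pp}

Let $h=0$, and let $f+\frac\mu2\|\cdot\|^2$ be convex for some $\mu>0$. ACPP is
Algorithm~\ref{alg:outer} with $Q=\mu\|\cdot\|^2$. The smooth part of
$F_k=F+\mu\|\cdot-x^k\|^2$ is $\mu$-strongly convex for $\|\cdot\|$, so we take
$\wt L_i=L_i+2\mu$ and $\sigma=\mu/\wt L_{\max}$. The method returns
$\hat x=x^{k+1}$ for an independent, uniformly random $k\in\{1,\dots,K\}$. Write
$\bar x=\bar x^k$ for the same $k$, and $\partial F=\nabla f+\partial\phi$.

\begin{theorem}[{contains \cite[Theorem 11]{DL}}]\label{thm:acpp}
Run ACPP with any $t\ge1$. Let $\lambda=(1-\sqrt\sigma/m)^t$ and
$B=\mu\|x^0-x^*\|^2+((1-\lambda)^{-2}-1)\Delta$. Then
\begin{equation}\label{eq:pp}
\E\|\hat x-\bar x\|^2\le\frac{4\lambda B}{\mu K},\qquad
\E\dist(0,\partial F(\bar x))^2\le\frac{8\mu B}{K}.
\end{equation}
If $\lambda<\frac12$, then
\begin{equation}\label{eq:Bbound}
B\le\frac{\mu\|x^0-x^*\|^2+2\lambda\Delta}{1-2\lambda}.
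\end{equation}
In particular, if $t\ge(m/\sqrt\sigma)\ln\max\{4,L^2/\mu^2,2L/\mu\}$, the two
bounds in \eqref{eq:pp} are at most $8\mu C/(KL^2)$ and $16\mu C/K$, where
$C=\mu\|x^0-x^*\|^2+\mu\Delta/L$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:outer} applies with $c=(1-\lambda)^2\ge1-2\lambda$, and
$B$ is the constant in \eqref{eq:sum}. By \eqref{eq:growth} and
\eqref{eq:fraction},
\[
\tfrac\mu2\E_k\|x^{k+1}-\bar x^k\|^2\le\E_kF_k(x^{k+1})-F_k(\bar x^k)
\le(1-c)D_k\le2\lambda D_k .
\]
Since $2\mu(x^k-\bar x^k)\in\partial F(\bar x^k)$, \eqref{eq:growth} also gives
\[
\dist(0,\partial F(\bar x^k))^2\le4\mu^2\|x^k-\bar x^k\|^2\le8\mu D_k .
\]
Averaging over $k$ and using \eqref{eq:sum} proves \eqref{eq:pp}. The inequality
$c\ge1-2\lambda$ gives \eqref{eq:Bbound}. The last choice of $t$ ensures
$\lambda\le\min\{\frac14,\frac{\mu^2}{L^2},\frac\mu{2L}\}$, so $B\le2C$, and the
last claim follows.
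\end{proof}

\subsection*{The smooth unconstrained case}

When also $\phi=0$, the inner solver may sample nonuniformly. Fix $s\in[0,1]$
and put
\begin{equation}\label{eq:nonuni}
T=\sum_i\wt L_i^{(1-s)/2},\qquad p_i=\frac{\wt L_i^{(1-s)/2}}T,\qquad
\sigma=\frac\mu{\wt L_{\max}^s},\qquad
\alpha=\frac{\sqrt\sigma}{\sqrt\sigma+T}.
\end{equation}
The appendix recalls the solver that \cite{DL} uses in this case, and shows that
it satisfies \eqref{eq:fraction} with $\lambda=(1-\alpha)^t$. Hence
\eqref{eq:pp} and \eqref{eq:Bbound} hold for this $\lambda$, with the same
proof.

\begin{corollary}[{cf.\ \cite[Theorem 13]{DL}}]\label{cor:smooth}
With this inner solver,
\[
\E\|\nabla F(\hat x)\|^2\le\frac{(8\lambda L^2+16\mu^2)B}{\mu K}.
\]
In particular, $\E\|\nabla F(\hat x)\|^2\le\varepsilon$ after $t(K+1)$ inner
steps, where
\[
t=\Bigl\lceil\Bigl(1+\frac T{\sqrt\sigma}\Bigr)
\ln\max\Bigl\{8,\frac{4L}\mu,\frac{L^2}{\mu^2}\Bigr\}\Bigr\rceil,\qquad
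K=\Bigl\lceil\frac{40\mu^2\|x^0-x^*\|^2}\varepsilon\Bigr\rceil .
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:pp} in
$\|\nabla F(\hat x)\|^2\le2L^2\|\hat x-\bar x\|^2+2\|\nabla F(\bar x)\|^2$. The
stated $t$ gives $\lambda\le\min\{\frac18,\frac\mu{4L},\frac{\mu^2}{L^2}\}$.
Since $\Delta\le\frac L2\|x^0-x^*\|^2$, \eqref{eq:Bbound} yields
$B\le\frac53\mu\|x^0-x^*\|^2$. The first bound is then at most
$40\mu^2\|x^0-x^*\|^2/K$.
\end{proof}

\begin{remark}
The error bounds in \cite[Theorems 11 and 13]{DL} are those above, with $B$
replaced by the right side of \eqref{eq:Bbound} and with an extra factor
$\kappa$ or $\kappa^s$, where $\kappa=\wt L_{\max}/\wt L_{\min}\ge1$. The step
count printed in \cite[Theorem 13]{DL} also has a factor $\wt L_{\max}^s$ in
front of $T$. The value of $t$ prescribed there, which is the one above, does
not produce that factor.
\end{remark}

\section{Conclusion}\label{sec:end}

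Each of the four convergence theorems of Deng and Lan follows from
Lemma~\ref{lem:main} once a residual is named. The residual is a weighted mean
squared step for RCSD, the smallest squared sweep for RPCD, and the available
model decrease for ACPDC and ACPP. The only substantial calculation is the
linear rate of the inner solver, and a two-point potential makes it short enough
to give in full.

\appendix
\section*{Appendix: The inner solver with nonuniform sampling}

Let $G$ be smooth with block constants $\wt L_i$ and $\sigma$-strongly convex
for the norm $|x|^2=\sum_i\wt L_i^s\|x_i\|^2$. Take $T$, $p_i$ and $\alpha$ from
\eqref{eq:nonuni}, and put $|x|_p^2=\sum_ip_i\wt L_i^s\|x_i\|^2\le|x|^2$. With
the parameters chosen in \cite{DL}, Algorithm~8 of that paper starts from
$x=z=\xin$ and repeats the following step. Set
\[
y=(1-\alpha)x+\alpha z,\qquad w=(1-\alpha)z+\alpha y,\qquad
\hat z=\argmin_u\bigl\{\alpha\ell(u)+\tfrac\sigma2|u-w|_p^2\bigr\},
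\]
where $\ell$ is the linearization of $G$ at $y$. Draw $i$ with probability $p_i$
and set
\[
z^+=w+\U_i(\hat z_i-w_i),\qquad x^+=y+\tfrac\alpha{p_i}\U_i(\hat z_i-z_i).
\]
Optionally, $x^+$ is then replaced by a point where $G$ is no larger.

\begin{proposition}
After $t$ steps, \eqref{eq:rate} and \eqref{eq:fraction} hold with
$\lambda=(1-\alpha)^t$.
\end{proposition}

\begin{proof}
We use the standard potential $V=G(x)-G(u)+\frac\sigma2|z-u|^2$, as in the
appendix of \cite{DL}; see also \cite{AQRY}. Since
$\alpha^2\wt L_i/p_i=\sigma(1-\alpha)^2p_i\wt L_i^s$, \eqref{eq:smooth} and
$\ell\le G$ give
\[
\E G(x^+)\le(1-\alpha)G(x)+\alpha\ell(\hat z)
+\tfrac\sigma2|(1-\alpha)(\hat z-z)|_p^2 .
\]
The last vector is the convex combination of $\hat z-w$ and $(1-\alpha)(y-z)$
with weights $1-\alpha$ and $\alpha$. Hence
\[
|(1-\alpha)(\hat z-z)|_p^2\le|\hat z-w|_p^2+\alpha(1-\alpha)|y-z|^2 .
\]
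Averaging over $i$ and expanding $|w-u|^2$, we also have
\[
\E|z^+-u|^2=(1-\alpha)|z-u|^2+\alpha|y-u|^2-\alpha(1-\alpha)|y-z|^2
+|\hat z-u|_p^2-|w-u|_p^2 .
\]
Finally, \eqref{eq:growth} and strong convexity give
\[
\alpha\ell(\hat z)
+\tfrac\sigma2\bigl(|\hat z-w|_p^2+|\hat z-u|_p^2-|w-u|_p^2\bigr)
\le\alpha\ell(u)\le\alpha G(u)-\tfrac{\alpha\sigma}2|y-u|^2 .
\]
The four displays together give $\E V^+\le(1-\alpha)V$, and hence
\eqref{eq:rate}. The derivation of \eqref{eq:fraction} from \eqref{eq:rate} is
unchanged.
\end{proof}

\end{document}
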